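# Learning Hamiltonians from Passive States via Commutator Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs state is an exponential function of its Hamiltonian. We show that the Hamiltonian can still be learned, up to scale, when the exponential is replaced by an unknown decreasing link function from a broad class. The algorithm runs in polynomial time at every constant temperature and is not told the interaction graph. For qubits, the guarantee requires a quantitative absence of other few-body conserved quantities. Some condition of this kind is necessary, and we verify it for slightly perturbed two-local Hamiltonians on all large connected graphs of bounded degree. For classical models with continuous units and multilinear energies, no such condition is needed. To our knowledge, earlier guarantees either rely on the Gibbs form or assume that a state-dependent matrix is well conditioned. The main tool is a lower bound on a double commutator that holds uniformly over the links in the class.

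## 1 Introduction

Energy-based models describe a high-dimensional system through an energy function, or Hamiltonian, $H$ that is a sum of few-body interactions. The data are usually assumed to follow the Gibbs law $e^{-\beta H}/Z$. Under this assumption $H$ can be learned efficiently, both for classical variables [Bre15, KM17, SSW21] and, following the sample complexity bound of [AAKS21], for qubits [HKT22, BLMT24, CAN25].

This paper keeps only the qualitative content of the Gibbs law: lower energy means higher probability. The data come from $\rho=u(H)$, where the *link* $u$ is nonincreasing and unknown. When $H$ has simple spectrum, these are exactly the *passive* states, from which no unitary extracts energy [PW78, Len78]. A system whose temperature varies between preparations is one example. In machine learning, classical models of this form were proposed as *semiparametric energy-based models* [HT16].

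**Problem 1.1 (Hamiltonian Learning with an Unknown Link).** Let $\mathcal P$ be a known list of $m\ge2$ nonidentity Pauli strings on $n$ qubits. Let $H=\sum_{P\in\mathcal P}h_PP\neq0$ and a nonincreasing $u:\mathbb R\to[0,\infty)$ be unknown. Given $\epsilon,\delta\in(0,1)$ and copies of the state $\rho=u(H)$, output $\hat h$ such that $\|\hat h-h/\|h\|_2\|_2\le\epsilon$ with probability at least $1-\delta$.

Only the direction of $h$ can be learned, since $u$ absorbs its scale. If $\mathcal P$ lists all strings of weight at most $k$, the learner must also find the interaction graph.

The quantum algorithms cited above use the exponential link and take the interaction graph as input. A different approach uses only that $\rho$ commutes with $H$ [BAL19, EHF19]; see [CC18, QR19] for eigenstates. Every observable $Q$ gives a linear equation $\operatorname{tr}\rho[Q,H]=0$ in $h$. One collects these equations in a *constraint matrix* $K$ and returns its bottom singular vector.

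The error of this method is governed by the second smallest singular value of $K$, which depends on the unknown many-body state. These works assume a lower bound on that value or examine it numerically. It can be zero, and it has been an open problem to bound it by an inverse polynomial for a general class of states. This leaves the following question:

> *Can a local Hamiltonian be learned in polynomial time when the link from energies to probabilities is unknown?*

We show that it can, under the conditions below, by proving such a bound on $K$.

### 1.1 Overview of Results

**Local Hamiltonians.** We call $H$ *$(k,D)$-local* if all strings in $\mathcal P$ have weight at most $k$, all $|h_P|\le1$, and each qubit is acted on by at most $D$ strings with $h_P\ne0$. The list $\mathcal P$ itself need not have bounded degree.

**Definition 1.2 (Commutator Gap).** For $g\in\mathbb R^{\mathcal P}$ write $G=\sum_Pg_PP$. Let
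$$\gamma(H)=\min\{\|[H,G]\|_2:\ g\perp h,\ \|g\|_2=1\},$$
where $\|\cdot\|_2$ is the Euclidean norm of the Pauli coefficients.

This quantity involves neither the state nor the link, and it can be computed from $h$ in polynomial time.

**Regular Links.** We require that part of the decrease of $u$ be spread over a range of energies.

**Definition 1.3 (Regular States).** Let $a,b>0$. A state $\rho=u(H)$ is *$(a,b)$-regular* if there is $w:\mathbb R\to(0,\infty)$ such that $\log w$ is $b$-Lipschitz, $\operatorname{tr}w(H)\ge a$, and
$$u(s)-u(t)\ge\int_s^tw(z)\,dz\qquad\text{for all }s\le t.$$

Every state $\rho\propto e^{-\phi(H)}$ with $\phi$ having slopes in $[a,b]$ is $(a,b)$-regular: take $w=au$. So is every mixture of Gibbs states whose inverse temperatures lie in $[0,b]$ and have mean $a$: take $w=-u'$. If $\rho$ is $(a,b)$-regular and the state $\rho'$ is any nonincreasing function of $H$, then $p\rho+(1-p)\rho'$ is $(pa,b)$-regular. In particular, $u$ may be discontinuous.

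**Theorem 1.4 (Main Result, Informal).** *Let $k,D,b=O(1)$. For $(k,D)$-local Hamiltonians and $(a,b)$-regular states, Problem 1.1 can be solved in polynomial time from single-qubit measurements on*
$$\mathrm{poly}(m,1/a,1/\gamma(H))\cdot\log(2/\delta)/\epsilon^2$$
*copies. The degree of the polynomial is an absolute constant, independent of the temperature.*

Theorem 4.1 gives the precise statement. Three further results concern the parameter $\gamma(H)$.

- If $H$ has simple spectrum and $\gamma(H)=0$, then the state does not determine the direction of $h$ (Proposition 4.3).
- For two-local Hamiltonians on large connected graphs of bounded degree, a small random perturbation ensures $\gamma(H)\ge1/\mathrm{poly}(n)$. Anisotropic couplings on grids need no perturbation (Theorem 5.1). In both cases the graph is recovered exactly.
- For densities $u(H(x))$ on $[-1,1]^n$ with multilinear $H$, the guarantee holds with no gap assumption (Theorem 6.1).

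### 1.2 Technical Overview

An unknown link can hide the Hamiltonian even on two qubits.

**Example 1.5.** Let $H_\theta=Z_1+\theta Z_2$. A piecewise linear $\phi$ with slopes $2,\frac23,2$ maps the eigenvalues $\pm\frac34,\pm\frac54$ of $H_{1/4}$ to the eigenvalues $\pm\frac12,\pm\frac32$ of $H_{1/2}$. Hence $e^{-H_{1/2}}=e^{-\phi(H_{1/4})}$, and one state is regular for both Hamiltonians.

The two Hamiltonians in this example commute. To rule out a candidate $G$ that does not commute with $H$, we test it against $O=i[H,G]$. The learner does not know $O$, but $O$ is a combination of the rows' test operators in $K$. In an eigenbasis of $H$, the test has value
$$\operatorname{tr}\rho[G,[H,G]]=\sum_{x,y}\big(u(E_x)-u(E_y)\big)(E_y-E_x)|G_{xy}|^2.$$
Monotonicity makes every summand nonnegative. This positivity is classical [PW78]. We bound the sum below in terms of $\operatorname{tr}\sigma O^2$, where $\sigma\propto w(H)$. For Gibbs states, a comparison of this type is the Falk–Bruch inequality [FB69].

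The main step is to show that no few-body operator $O$ can nearly annihilate $\sigma$. Classically, one isolates a coefficient by resampling a few variables. For qubits, this amounts to multiplying $O$ on the right by a Pauli string, which can change its norm under $\sigma$ by a large factor. Smoothing the string in time controls that factor, but the resulting error appears to scale with $\|O\|$. We instead bound the error by half the largest norm of a *partial derivative* of $O$. That is the quantity being estimated, so the error can be absorbed.

The outcome is an error bound that controls only the component of $g$ orthogonal to $h$. Bounds of this form, derived from a monotone unknown link and anti-anti-concentration, were proved for single-index regression in [ZWDD24], where they are called alignment sharpness.

**Technical Comparison to [AAKS21, CAN25].** Averaging over local unitaries is used in [AAKS21] to bound the variance of quasi-local operators in Gibbs states. Gaussian smoothing in time is used in [CAN25], and estimates between energy windows go back to [AKL16]. We use all three devices. The absorption argument is what allows both a general link and an operator with no geometric locality, while keeping the temperature out of the exponent of $m$. For exact Gibbs states on a known graph, [CAN25] needs far fewer copies as a function of $n$ and makes no gap assumption.

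## 2 Preliminaries

**Basic Notation.** The weight $|P|$ of a Pauli string is the size of its support. For an operator $A$, we write $\|A\|_1$ and $\|A\|_2$ for the norms of its vector of *Pauli coefficients*, and $\|A\|$ for its operator norm. Thus $\|A\|\le\|A\|_1$ and $\|A\|_2^2=2^{-n}\operatorname{tr}A^\dagger A$. We set $A(t)=e^{iHt}Ae^{-iHt}$ and $\bar h=h/\|h\|_2$. The component of $g$ orthogonal to $h$ is $g^\perp$.

For a full-rank state $\sigma$, let $\|A\|_\sigma$ be the Frobenius norm of $A\sigma^{1/2}$. Then $\|I\|_\sigma=1$ and
$$\|BA\|_\sigma\le\|B\|\,\|A\|_\sigma,\qquad \|AB\|_\sigma\le\|A\|_\sigma\,\|\sigma^{-1/2}B\sigma^{1/2}\|.\tag{1}$$

**Asymptotic Notation.** The letters $c,C$ denote positive constants depending only on $k$ and $D$. We write $C_b$ for a quantity of the form $\exp(C(1+b)^2)$. Their values may change between occurrences. All quantum Hamiltonians $H$ below are $(k,D)$-local.

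**The Constraint Matrix.** Let $\mathcal Q$ be the set of Pauli strings proportional to $PP'$ for some anticommuting $P,P'\in\mathcal P$. Define the real matrix
$$K_{Q,P}=\operatorname{tr}\big(\rho\, i[Q,P]\big),\qquad Q\in\mathcal Q,\ P\in\mathcal P.$$
It has at most $m^2$ rows. Since $[\rho,H]=0$, we have $Kh=0$.

**Organization.** Section 3 proves the lower bound on $K$, and Section 4 analyzes the learner. Section 5 bounds $\gamma(H)$ for two-local Hamiltonians. Section 6 treats classical models. Two standard estimates are proved in Appendix A.

## 3 Main Structural Result: Commutator Sharpness

**Proposition 3.1 (Commutator Sharpness).** *Let $\rho=u(H)$ be $(a,b)$-regular. If $G$ is a real combination of at most $T\ge1$ Pauli strings of weight at most $k$, then*
$$\operatorname{tr}\rho[G,[H,G]]\ \ge\ \frac{a\,\|[H,G]\|_2^2}{C_b\,T^2\log(2T)}.\tag{2}$$
*Consequently, for every $g\in\mathbb R^{\mathcal P}$,*
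$$\|Kg\|_2\ge\mu\|g^\perp\|_2,\qquad \mu=\frac{a\,\gamma(H)}{C_b\,m^2\log(2m)}.\tag{3}$$

Throughout this section, $\sigma=w(H)/\operatorname{tr}w(H)$, with $w$ from Definition 1.3.

### 3.1 Few-Body Operators Cannot Annihilate the State

**Lemma 3.2.** *If $O=\sum_Po_PP$ has at most $T$ nonzero terms, each of weight at most $\ell=2k$, then $\|O\|_1\le C_bT\|O\|_\sigma$.*

The proof uses two claims, both proved in Appendix A. The first is a form of the Lieb–Robinson bound.

**Claim 3.3.** *Let $U$ be a Pauli string of weight at most $\ell$. Then $U(t)-U$ is a finite sum $\sum_{r\ge1}W_r(t)$, where $W_r(t)$ acts on at most $\ell(kD)^r$ qubits and $\|W_r(t)\|\le(C|t|)^r/r!$.*

**Claim 3.4.** *Let $U$ be a Pauli string, let $\tau>0$, and set $U_\tau=\mathbf E[U(\tau\xi)]$ with $\xi\sim\mathcal N(0,1)$. Then*
$$\|\sigma^{-1/2}U_\tau\sigma^{1/2}\|\le3\exp\big((b+1)^2/(2\tau^2)+2b+1\big).$$

*Proof of Lemma 3.2.* Write $Q\preceq P$ if the string $P$ agrees with $Q$ on the support of $Q$. In that case $QP$ is $P$ with those positions erased. Define
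$$\partial_QO=\sum_{P\succeq Q}o_P\,QP,\qquad M=\max_Q\|\partial_QO\|_\sigma.$$
Note that $\partial_IO=O$. At most $2^\ell T$ strings $Q$ have $\partial_QO\ne0$, and all of them have weight at most $\ell$.

*Step 1: what $M$ controls.* Fix a nonempty set $R$ of qubits. Expand $O=\sum_QQ\,O_{R,Q}$, where $Q$ ranges over strings supported in $R$ and $O_{R,Q}$ acts outside $R$. Then
$$Q\,O_{R,Q}=\sum_{Q'\succeq Q,\ \operatorname{supp}Q'\subseteq R}(-1)^{|Q'|-|Q|}\,Q'\,\partial_{Q'}O.$$
Indeed, the term $o_PP$ appears on the right with total coefficient $\sum_{Q\preceq Q'\preceq P|_R}(-1)^{|Q'|-|Q|}$. This equals $1$ if $P|_R=Q$ and $0$ otherwise.

Each $Q'$ with $\partial_{Q'}O\ne0$ arises for at most $2^\ell$ strings $Q$. By (1),
$$\sum_Q\|O_{R,Q}\|_\sigma\le2^\ell M\min\{(4|R|)^\ell,\ 2^\ell T\}.$$
When $R$ contains all qubits, $O_{R,Q}=o_QI$, so
$$\|O\|_1\le4^\ell TM.\tag{4}$$
An operator $W$ supported in $R$ commutes with each $O_{R,Q}$. Hence $OW=\sum_QQW\,O_{R,Q}$, and
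$$\|OW\|_\sigma\le(8|R|)^\ell\,\|W\|\,M.\tag{5}$$

*Step 2: bounding $M$.* Let $Q$ attain the maximum defining $M$, and let $S$ be its support. We may assume $|S|\le\ell$. Averaging over conjugation by the $4^{|S|}$ Pauli strings $U$ on $S$ removes every term that acts nontrivially on $S$. Therefore
$$\partial_QO=4^{-|S|}\sum_UUQ\,O\,U.$$
By (1), one of these strings satisfies $M\le\|OU\|_\sigma$.

For this $U$, Claim 3.3 and (5) give
$$\|O(U(t)-U)\|_\sigma\le M\sum_{r\ge1}\big(8\ell(kD)^r\big)^\ell\frac{(C|t|)^r}{r!}\le M\big(e^{C_1|t|}-1\big),$$
where $C_1$ depends only on $k$ and $D$. Choose $\tau=\tau(k,D)>0$ with $\mathbf E[e^{C_1\tau|\xi|}]\le3/2$. Averaging over $t=\tau\xi$ yields $\|O(U_\tau-U)\|_\sigma\le M/2$. Now (1) and Claim 3.4 give
$$M\le\|OU_\tau\|_\sigma+M/2\le C_b\|O\|_\sigma+M/2.$$
Thus $M\le2C_b\|O\|_\sigma$, and (4) finishes the proof. ∎

### 3.2 Proof of Proposition 3.1

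Let $O=i[H,G]$, and assume $O\neq0$, since (2) is otherwise trivial. This operator is Hermitian and has at most $kDT$ terms, each of weight at most $2k$. By Lemma 3.2,
$$\|O\|_1\le\Lambda\|O\|_\sigma,\qquad\Lambda=C_bT.$$

Fix an eigenbasis of $H$ with eigenvalues $E_x$, and let $\omega_{xy}=|E_x-E_y|$. Expanding the double commutator and symmetrizing,
$$\operatorname{tr}\rho[G,[H,G]]=2\sum_{x,y}u(E_x)(E_y-E_x)|G_{xy}|^2=\sum_{x,y}|u(E_x)-u(E_y)|\,\omega_{xy}|G_{xy}|^2.$$
Regularity and the inequality $e^{-z}\le1/(1+z)$ imply
$$|u(E_x)-u(E_y)|\ge w(E_y)\int_0^{\omega_{xy}}e^{-bz}dz\ge\frac{w(E_y)\,\omega_{xy}}{1+b\,\omega_{xy}}.$$
Let $\pi$ be the probability distribution $\pi(x,y)=\sigma_{yy}|O_{xy}|^2/\|O\|_\sigma^2$. Since $|O_{xy}|=\omega_{xy}|G_{xy}|$ and $w(E_y)\ge a\sigma_{yy}$,
$$\operatorname{tr}\rho[G,[H,G]]\ge a\|O\|_\sigma^2\ \mathbf E_\pi\Big[\frac1{1+b\omega}\Big].\tag{6}$$

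We next show that $\omega$ is typically small. Let $O_0=O$ and $O_{j+1}=[H,O_j]$. The terms of $O_j$ have weight at most $(j+2)k$, so $\|O_{j+1}\|_1\le2Dk(j+2)\|O_j\|_1$. For every integer $r\ge1$, this gives
$$\mathbf E_\pi[\omega^{2r}]=\frac{\|O_r\|_\sigma^2}{\|O\|_\sigma^2}\le(4Dkr)^{2r}\Lambda^2.$$
Take $r=\lceil\log_2(2\Lambda)\rceil$. By Markov's inequality, $\omega\le8Dkr$ with probability at least $3/4$. The expectation in (6) is therefore at least $1/(C_b\log(2T))$. Combining this with $\|O\|_\sigma\ge\|O\|_2/\Lambda$ proves (2).

For (3), the coefficient vector $o$ of $O$ is supported on $\mathcal Q$, and
$$o\cdot Kg=\operatorname{tr}\big(\rho\,i[O,G]\big)=\operatorname{tr}\rho[G,[H,G]].$$
By (2) and Cauchy–Schwarz, $\|Kg\|_2\ge a\|o\|_2/(C_bm^2\log(2m))$. Finally, $\|o\|_2\ge\gamma(H)\|g^\perp\|_2$ by Definition 1.2. ∎

## 4 Learning via Commutator Sharpness

The algorithm is the method of [BAL19], run with the test set $\mathcal Q$ and followed by a choice of sign. The sign is read from the vector $v\in\mathbb R^{\mathcal P}$ with entries $v_P=-|P|\operatorname{tr}\rho P$.

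**Algorithm 1.**

1. On each of $N$ copies of $\rho$, measure every qubit in an independent uniformly random Pauli basis.
2. Form the empirical unbiased estimates $\hat K$ and $\hat v$ of $K$ and $v$.
3. Compute a unit vector $\hat g$ minimizing $\|\hat Kg\|_2$.
4. Return $\hat h=\operatorname{sign}(\hat v\cdot\hat g)\,\hat g$.

**Theorem 4.1 (Main Result).** *Let $H$ be $(k,D)$-local with $\gamma=\gamma(H)>0$, and let $\rho=u(H)$ be $(a,b)$-regular. Algorithm 1 solves Problem 1.1 in time $\mathrm{poly}(n,m,N)$ whenever*
$$N\ge C_b\,\frac{m^7\log^3(2m/\delta)}{a^2\gamma^2}\,\max\Big\{\frac1{\epsilon^2},\frac{m}{a^2\gamma^2}\Big\}.$$

### 4.1 Orientation

**Lemma 4.2.** *We have $v\cdot\bar h\ge a\gamma/C_b$.*

*Proof.* Let $U$ range over the $3n$ strings of weight one. A string $P$ anticommutes with $2|P|$ of them, and for each of these $[U,[P,U]]=-4P$. Applying (2) with $T=1$,
$$8\,v\cdot h=\sum_U\operatorname{tr}\rho[U,[H,U]]\ge\frac a{C_b}\sum_U\|[H,U]\|_2^2=\frac{8a}{C_b}\sum_P|P|h_P^2.$$
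Hence $v\cdot\bar h\ge a\|h\|_2/C_b$. There is a unit vector $g\perp h$ with at most two nonzero entries. It satisfies $\|G\|\le\sqrt2$, so $\gamma\le2\sqrt2\|h\|_2$. ∎

### 4.2 Proof of Theorem 4.1

Let $\nu=a\gamma/C_b$ be the bound of Lemma 4.2. Decreasing $\mu$ by a factor $C_b$ if needed, assume $\mu\le\nu$. Set
$$\epsilon'=\min\Big\{\epsilon,\frac{\nu}{3k\sqrt m}\Big\},\qquad\eta=\frac{\mu\epsilon'}{3km^{3/2}}.$$

Each entry of $K$ and $v$ is a bounded multiple of $\operatorname{tr}\rho P$ for a string $P$ of weight at most $3k$. We use the standard unbiased estimate of this expectation [HKP20]. It equals $3^{|P|}$ times the product of the outcomes on the support of $P$ if the bases there match $P$, and zero otherwise. By Hoeffding's inequality and a union bound, $C\eta^{-2}\log(2m/\delta)$ copies give all entries to within $\eta$ with probability $1-\delta$. The stated $N$ is at least this large.

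On this event $\|\hat K-K\|\le k\eta m^{3/2}=\mu\epsilon'/3$, because $K$ has at most $k^2m^2$ rows. Using (3), the minimality of $\hat g$, and $K\bar h=0$,
$$\mu\|\hat g^\perp\|_2\le\|K\hat g\|_2\le\|\hat K\bar h\|_2+\mu\epsilon'/3\le2\mu\epsilon'/3.$$
So one of the vectors $g\in\{\hat g,-\hat g\}$ satisfies $\|g-\bar h\|_2\le\sqrt2\|\hat g^\perp\|_2\le\epsilon'$. Since $\|v\|_2\le k\sqrt m$,
$$\hat v\cdot g\ge\nu-k\sqrt m\,\epsilon'-\eta\sqrt m\ge\nu/3>0.$$
The algorithm therefore returns this $g$. ∎

### 4.3 A Positive Gap Is Necessary

**Proposition 4.3.** *Suppose that $H$ has simple spectrum and $\gamma(H)=0$. For every $\beta>0$, the Gibbs state of $H$ at inverse temperature $\beta$ is a $(\beta/2,2\beta)$-regular state of some $H'\in\operatorname{span}\mathcal P$ that is not proportional to $H$. If each qubit meets at most $D$ strings of $\mathcal P$, then $H'$ is $(k,D)$-local.*

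*Proof.* Take a unit $g\perp h$ with $[H,G]=0$, and let $H'=(H+tG)/(1+t)$ for small $t>0$. Its coefficients are at most $1$ in absolute value. It has the same eigenvectors as $H$, with eigenvalues $E'_x\to E_x$ as $t\to0$. For small $t$, the piecewise linear function with $\phi(E'_x)=\beta E_x$ has slopes in $[\beta/2,2\beta]$. Extend it to $\mathbb R$ with slope $\beta$. Then $e^{-\phi(H')}=e^{-\beta H}$. ∎

## 5 The Commutator Gap of Two-Local Hamiltonians

Let $\mathcal P$ consist of all strings of weight one or two, so that the learner knows nothing about the graph. For an operator $A$, write $A_i$, $A_{ij}$, $A_{ijl}$ for the sum of its terms with exactly the indicated support. Let $\Gamma$ be the graph of pairs with $H_{ij}\ne0$.

With $S_i=(X_i,Y_i,Z_i)$, write $H_{ij}=\sum_{\alpha,\beta}J_{\alpha\beta}S_i^\alpha S_j^\beta$. For $\kappa\in(0,1]$, call the edge $ij$ *$\kappa$-anisotropic* if the singular values $s_1\ge s_2\ge s_3$ of $J$ satisfy $\min\{s_1-s_2,\,s_2-s_3,\,s_3\}\ge\kappa$.

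**Theorem 5.1.** *Let $\Gamma$ be connected with maximum degree $\Delta=O(1)$, and let $n\ge\Delta^2+2$.*

*(a) Suppose that $\Gamma$ has no triangle and no two vertices with the same neighborhood. If all edges are $\kappa$-anisotropic, then $\gamma(H)\ge c\,\kappa^{O(1)}n^{-3/2}$.*

*(b) For any $\Gamma$ as above, start from arbitrary one-qubit and edge coefficients in $[-\frac12,\frac12]$. Add independent uniform noise from $[-s,s]$, with $0<s\le\frac12$, to the nine coefficients of each edge. With probability $1-\delta$, all edges are $\kappa$-anisotropic and $\gamma(H)\ge\kappa$, for $\kappa=c\,(s\delta/n)^{O(1)}$.*

Part (a) covers paths and grids with all sides at least four, with arbitrary one-qubit terms. In both parts, every edge carries norm at least $\kappa/\sqrt{Dn}$ in $\bar h$. Running Algorithm 1 with $\epsilon=\kappa/(3\sqrt{Dn})$ and thresholding therefore recovers $\Gamma$ exactly.

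The proof starts from the highest-weight terms of $[H,G]$, as in proofs of nonintegrability for spin chains [Shi19].

*Proof.* The commutator of two strings of weight two is zero or has weight one or three. Hence
$$[H,G]_{ijl}=[H_{ij},G_{il}+G_{jl}]+[H_{il},G_{ij}+G_{jl}]+[H_{jl},G_{ij}+G_{il}],\tag{7}$$
$$[H,G]_{ij}=[H_{ij},G_i+G_j]+[H_i+H_j,G_{ij}].\tag{8}$$
Assume that all edges are $\kappa$-anisotropic. We prove the bound in (a) under either the graph hypothesis of (a) or the following condition:

> $(\star)$ For each edge $ij$ and each other vertex $l$, the linear map $L_{ijl}$ that sends $(G_{il},G_{jl})$ to the right side of (7) with $G_{ij}=0$ has least singular value at least $\kappa$.

Fix $G$, and let $\zeta=\|[H,G]\|_2$. Write $\approx$ for equality up to an error of norm $C\zeta/\kappa^{O(1)}$.

*Step 1: a single edge.* For an edge $ij$ and $p,q\in\mathbb R^3$, we claim that
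$$\|[H_{ij},\,p\cdot S_i+q\cdot S_j]\|_2\ge2\kappa\,\|(p,q)\|_2.\tag{9}$$
After single-qubit rotations, $J=\operatorname{diag}(d_1,d_2,d_3)$ with $|d_\alpha|=s_\alpha$. The third components of $p$ and $q$ contribute
$$-2i\big((d_1p_3-d_2q_3)Y_iX_j+(d_1q_3-d_2p_3)X_iY_j\big).$$
This map of $(p_3,q_3)$ has singular values $2|d_1\pm d_2|\ge2\kappa$. The other two components behave in the same way and produce different strings, which proves (9).

Expanding in the Pauli basis of a third qubit $l$ gives
$$\|[H_{ij},G_{il}+G_{jl}]\|_2\ge2\kappa\|G_{il}+G_{jl}\|_2.\tag{10}$$
By (7) and (10), if $l$ is adjacent to neither endpoint of the edge $ij$, then $G_{il}\approx0$ and $G_{jl}\approx0$.

*Step 2: an induced path.* Suppose that $ij$ and $jl$ are edges, $il$ is not, and $G_{il}\approx0$. We claim that $G_{ij}\approx\lambda H_{ij}$ and $G_{jl}\approx\lambda H_{jl}$ for a common $\lambda$.

Write $H_{ij}=\sum_\alpha S_i^\alpha\,(Ae_\alpha\cdot S_j)$ and $H_{jl}=\sum_\beta(Be_\beta\cdot S_j)\,S_l^\beta$. Define $A',B'$ from $G$ in the same way. Since $[p\cdot S_j,q\cdot S_j]=2i(p\times q)\cdot S_j$, equation (7) gives
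$$Ae_\alpha\times B'e_\beta\approx A'e_\alpha\times Be_\beta\qquad\text{for all }\alpha,\beta.$$
Put $F=A'A^{-1}$ and $F'=B'B^{-1}$. Both inverses have norm at most $1/\kappa$, so $p\times F'q\approx Fp\times q$ for all unit $p,q$. Taking the inner product with $p$ and varying $q$ shows that $p\times Fp\approx0$.

The choices $p=e_\alpha$ and $p=(e_\alpha+e_\beta)/\sqrt2$ now give $F\approx\lambda I$, so $G_{ij}\approx\lambda H_{ij}$. Applying (7) and (10) to $G-\lambda H$ gives $G_{jl}\approx\lambda H_{jl}$.

*Step 3: a local scale.* We claim that each vertex $i$ has a number $\lambda_i$ with $G_{il}\approx\lambda_iH_{il}$ for all $l\ne i$.

Under the graph hypothesis of (a), one of any two nonadjacent vertices has a neighbor that the other lacks. By Step 1, $G_{il}\approx0$ on every non-edge. Any two edges that share a vertex form an induced path, and every edge lies on such a path. The claim follows from Step 2, because $\|H_{ij}\|_2\ge\kappa$ determines the multiplier of an edge up to $\approx$.

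Under $(\star)$, at most $\Delta^2+1<n$ vertices lie within distance two of $i$. So there is a shortest path $i,j,j',j''$ of length three. Step 1, applied to the edge $j'j''$, gives $G_{ij'}\approx0$. Step 2 then gives $G_{ij}\approx\lambda_iH_{ij}$. Applying (7) and $(\star)$ to $G-\lambda_iH$ proves the claim for every other $l$.

*Step 4: a global scale.* Adjacent vertices satisfy $\lambda_i\approx\lambda_j$. By connectivity, every $\lambda_i$ is within $Cn\zeta/\kappa^{O(1)}$ of $\lambda_1$. Let $G'=G-\lambda_1H$. Its block on each non-edge is $\approx0$, and its block on each of the $O(n)$ edges has norm at most $Cn\zeta/\kappa^{O(1)}$. By (8) and (9), the latter bound also holds for each $G'_i$. Thus
$$\|g^\perp\|_2\le\|G'\|_2\le Cn^{3/2}\zeta/\kappa^{O(1)}.$$
This proves (a), and the same bound under $(\star)$.

*Step 5: random perturbations.* Consider the polynomials
$$\det(J)^2\prod_{\alpha<\beta}(s_\alpha^2-s_\beta^2)^2\qquad\text{and}\qquad\det(L_{ijl}^\dagger L_{ijl})$$
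in the perturbed coefficients. The second has four forms, according to whether $il$ and $jl$ are edges. None is identically zero: by (10), $L_{ijl}$ is injective when $H_{il}=H_{jl}=0$ and $ij$ is anisotropic.

These five fixed polynomials have degree at most $36$ and at most $27$ variables. For a fixed nonzero polynomial $f$ of degree $q\geq1$, the set $\{x\in[-1,1]^r:|f(x)|\le t\}$ has volume $O_f(t^{1/q})$ [CW01]. So for $t\le1$, each of our polynomials is at most $t$ with probability $O(s^{-27}t^{1/36})$.

By a union bound over edges and triples, with probability $1-\delta$ all of them exceed $t=c(s\delta/n)^{O(1)}$. Since the coefficients are bounded, anisotropy and $(\star)$ then hold with parameter $c\sqrt t$. Step 4 gives (b). ∎

## 6 Classical Energy-Based Models

For continuous variables, each pair of coordinates has its own analogue of the commutator:
$$\{G,F\}_{ij}=\partial_iG\,\partial_jF-\partial_jG\,\partial_iF.$$
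Using all pairs removes the gap assumption. As in score matching [Hyv05] and moment recovery by Stokes' formula [LP15], integration by parts avoids the normalizing constant.

Let $\mathcal P$ now be a list of $m\ge2$ nonconstant multilinear monomials of degree at most $k$. Let $H=\sum_{P\in\mathcal P}h_PP$, where $\|h\|_\infty=1$ and each variable occurs in at most $D$ nonzero terms. Define regularity as in Definition 1.3, with the trace replaced by the integral over $[-1,1]^n$.

**Theorem 6.1.** *Given i.i.d. samples from an $(a,b)$-regular density $u(H(x))$ on $[-1,1]^n$, the direction of $h$ can be learned with the guarantees of Theorem 4.1, with $\gamma$ replaced by $m^{-1/2}$.*

*Proof.* Let $\chi_{ij}=(1-x_i^2)(1-x_j^2)$. Index the rows of $K$ by triples $(i,j,f)$, where $i<j$ and $f$ is a monomial occurring in $\{P,P'\}_{ij}$ for some $P,P'\in\mathcal P$. There are at most $k^2m^2$ rows. Define
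$$K_{(i,j,f),P}=\mathbf E\big[\{P,\chi_{ij}f\}_{ij}\big],\qquad v_P=-\deg(P)\,\mathbf E[P].$$
These are means of bounded functions, and we estimate them by sample averages. By the argument of Section 4.2, it suffices to prove
$$Kh=0,\qquad \|Kg\|_2\ge\frac{a\|g^\perp\|_2}{C_bm^{5/2}},\qquad v\cdot\bar h\ge a/C_b.\tag{11}$$

*Step 1: positivity.* Let $\sigma$ be the density proportional to $w(H(x))$, and let $\|\cdot\|_\sigma$ be its $L^2$ norm. For smooth $u$, integration by parts gives
$$\int u(H)\,\{G,\chi_{ij}f\}_{ij}\,dx=\int(-u'(H))\,\chi_{ij}\,f\,\{G,H\}_{ij}\,dx.$$
Taking $G=H$ shows that $Kh=0$. Let $O_{ij}=\{G,H\}_{ij}$, and let $o$ collect the coefficients of all these polynomials. Taking $f=O_{ij}$ and summing,
$$o\cdot Kg\ge a\sum_{i<j}\|\chi_{ij}^{1/2}O_{ij}\|_\sigma^2.\tag{12}$$
In the same way,
$$2\,v\cdot h=\sum_i\mathbf E\big[\partial_i((1-x_i^2)\partial_iH)\big]\ge a\sum_i\|(1-x_i^2)^{1/2}\partial_iH\|_\sigma^2.\tag{13}$$
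For general $u$, mollify $u$ and $w$ and pass to the limit. This is valid because $u$ has countably many discontinuities and the level sets of $H$ have measure zero.

*Step 2: coefficients.* We claim that a polynomial $F$ of degree at most $2k$ with $T$ terms satisfies
$$\|F\|_1\le C_bT\,\|\chi_{ij}^{1/2}F\|_\sigma.\tag{14}$$
Fix a multi-index $\alpha$ of order at most $2k$, and let $R$ be its support together with $i$ and $j$. Changing $x_R$ changes $H$ by at most $2D|R|$. So under $\sigma$, the conditional density of $x_R$ given the other variables is within a factor $C_b$ of uniform. Equivalence of norms on polynomials of bounded degree in $x_R$ then gives $\|\partial^\alpha F\|_\sigma\le C_b\|\chi_{ij}^{1/2}F\|_\sigma$.

Taylor expansion around any $x$ in the cube shows that $\|F\|_1\le C\sum_\alpha|\partial^\alpha F(x)|$. At most $CT$ of these derivatives are nonzero, and integrating against $\sigma$ proves (14).

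Each $O_{ij}$ has at most $2Dm$ terms. By (12), (14) and Cauchy–Schwarz, $\|Kg\|_2\ge a\|o\|_2/(C_bm^2)$. Each $\partial_iH$ has at most $D$ terms, and $1-x_i^2\ge\chi_{ij}$. So (13) and (14) give the last bound in (11).

*Step 3: the gap.* It remains to show that $\|o\|_2\ge c\|g^\perp\|_2/\sqrt m$.

First suppose that $G_0$ and $H_0\neq0$ are multilinear, have no constant term, and have all brackets equal to zero. Then $\nabla G_0=\lambda\nabla H_0$ for a rational function $\lambda$. If $\partial_iH_0\neq0$, then $\lambda=\partial_iG_0/\partial_iH_0$ does not depend on $x_i$. If $\partial_iH_0=0$, then neither polynomial depends on $x_i$, and neither does $\lambda$. Hence $\lambda$ is constant and $G_0=\lambda H_0$.

Now choose $P$ with $|h_P|=1$, and subtract a multiple of $h$ from $g$ so that $g_P=0$. This changes neither $o$ nor $g^\perp$. If $g\ne0$, rescale so that $\|g\|_\infty=|g_{P'}|=1$ for some $P'$. Set all variables outside $P$ and $P'$ to zero. For pairs of remaining variables, this only deletes coefficients of the brackets.

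The restricted pair $(G_0,H_0)$ has at most $2k$ variables. Its coefficients lie in $[-1,1]$, with $|h_P|=|g_{P'}|=1$ and $g_P=0$. Up to relabeling, such pairs form a compact set that depends only on $k$ and contains no proportional pair. Their brackets therefore have norm at least $c$. Thus $\|o\|_2\ge c\|g\|_\infty\ge c\|g^\perp\|_2/\sqrt m$. ∎

## 7 Conclusion

Efficient Hamiltonian learning does not need the Gibbs law. For every regular link, the conditioning of the constraint matrix is controlled by a computable property of the Hamiltonian alone.

Several cases remain open. Our bounds do not cover ground states or sharp energy cutoffs unless they are mixed with a regular state. We bounded $\gamma(H)$ explicitly only for two-local Hamiltonians. For classical binary spins, Example 1.5 rules out exact recovery, but approximate recovery may be possible. We also did not try to optimize the exponent of $m$.

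## Appendix A: Omitted Proofs from Section 3

### A.1 Proof of Claim 3.3

By symmetry, assume $t\ge0$. Call $P$ a *term* if $h_P\ne0$. Let $R_{-1}=\emptyset$ and $R_0=\operatorname{supp}U$. For $r\ge1$, let $R_r$ be the union of $R_{r-1}$ and the supports of all terms meeting it. Then $|R_r|\le\ell(kD)^r$.

Let $H^{(r)}$ be the part of $H$ formed by the terms meeting $R_{r-1}$, and set
$$U^{(r)}(t)=e^{iH^{(r)}t}\,U\,e^{-iH^{(r)}t}.$$
This operator is supported in $R_r$. It equals $U$ for $r=0$ and $U(t)$ for large $r$. Define $W_r=U^{(r)}-U^{(r-1)}$.

Fix $r\ge0$, and let $c_P(t)=\|[P,U^{(r)}(t)]\|\le2$. The Lieb–Robinson recursion [LR72, HK06] states that
$$c_P(t)\le c_P(0)+2\sum_{P'}\int_0^tc_{P'}(s)\,ds,$$
where the sum is over the at most $kD$ terms overlapping the term $P$. Suppose that $P$ misses $R_{r-1}$. Every term reached from $P$ in fewer than $r$ overlaps then misses $R_0$, and so commutes with $U$. Iterating $r$ times gives $c_P(t)\le2(2kDt)^r/r!$.

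The difference $H^{(r+1)}-H^{(r)}$ consists of at most $D|R_r|$ such terms. By Duhamel's formula,
$$\|W_{r+1}(t)\|\le\int_0^t\big\|[H^{(r+1)}-H^{(r)},U^{(r)}(s)]\big\|\,ds\le2D\ell\,(2k^2D^2)^r\frac{t^{r+1}}{(r+1)!}.\qquad∎$$

### A.2 Proof of Claim 3.4

In an eigenbasis of $H$, we have $(U_\tau)_{xy}=U_{xy}e^{-\tau^2(E_x-E_y)^2/2}$. Completing the square shows that, for real $s$,
$$e^{sH}U_\tau e^{-sH}=e^{s^2/(2\tau^2)}\,\mathbf E\big[e^{-is\xi/\tau}U(\tau\xi)\big].$$
This operator has norm at most $e^{s^2/(2\tau^2)}$.

Let $\Pi_j$ be the spectral projector of $H$ onto $[j,j+1)$. For an integer $r$, take $s=b+1$ if $r\ge0$ and $s=-(b+1)$ otherwise. This gives
$$\|\Pi_{j+r}U_\tau\Pi_j\|\le e^{(b+1)^2/(2\tau^2)}e^{-(b+1)(|r|-1)}.$$
Since $\log w$ is $b$-Lipschitz, we also have $\|\sigma^{-1/2}\Pi_{j+r}\|\,\|\Pi_j\sigma^{1/2}\|\le e^{b(|r|+1)/2}$.

For fixed $r$, the blocks $\sigma^{-1/2}\Pi_{j+r}U_\tau\Pi_j\sigma^{1/2}$ have orthogonal domains and orthogonal ranges. The norm of their sum over $j$ is thus the largest of their norms. Summing over $r$,
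$$\|\sigma^{-1/2}U_\tau\sigma^{1/2}\|\le e^{(b+1)^2/(2\tau^2)}\,e^{2b+1}\sum_{r\in\mathbb Z}e^{-|r|},$$
and the last sum is less than $3$. ∎
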